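\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem*{teo*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hd}{\mathcal H^{r,n}_{(d)}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\Av}{Av}

\title{Fluctuations of the average conditioning\\ of random polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the squared relative Frobenius condition number of a complex Gaussian system of $r$ equations in $\PP^n$, averaged over the zero set. Its expected value is known to be $r/(n-r+1)$. For $n\geq2$ and degrees at least two, we prove that it concentrates at this value exactly when $n$ plus the smallest degree tends to infinity. If moreover $r<n$, we compute its variance up to a factor $1+O(1/n)$ and prove a central limit theorem as $n\to\infty$, uniformly in $r$ and the degrees. For $r=n$ the variance is infinite, but the limit theorem persists under a doubly exponential bound on the smallest degree. Finally, when the zero set has dimension $m\geq1$ and all degrees are at least $m+2$, we show that the number of finite moments is of order $4^m/\sqrt m$.
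\end{abstract}

\section{Introduction}

The cost of solving a polynomial system by Newton's method, or by a homotopy built on it, is controlled by the condition number at its zeros (see Blum et al.\ \cite{BCSS}, B\"urgisser--Cucker \cite{BC}). Since the work of Shub--Smale \cite{SS}, this quantity has been studied for random systems.

For determined systems, Beltr\'an--Pardo \cite{BP11} reduced the law of the condition number at a random zero to that of a Gaussian matrix, and Armentano et al.\ \cite{ABBCS} computed the mean square of the Frobenius condition number. For underdetermined systems, Beltr\'an--Pardo \cite{BP07} gave upper bounds, and Carrasco \cite{Car} found the exact mean square.

These exact formulas average over the zeros and over the system at the same time. They do not give the average conditioning of one typical system, nor do they tell how it varies from one system to another. This article addresses both questions. We begin by fixing the notation.

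\subsection{Preliminaries}

Let $\mathcal H^n_d$ be the space of complex homogeneous polynomials of degree $d$ in $n+1$ variables, with the Bombieri--Weyl norm
$$
\Big\|\sum_{|j|=d}a_jx^j\Big\|^2=\sum_{|j|=d}|a_j|^2\binom dj^{-1}.
$$
For $1\leq r\leq n$ and $(d)=(d_1,\dots,d_r)$, put $\Hd=\prod_i\mathcal H^n_{d_i}$. Throughout, $h=(h_1,\dots,h_r)\in\Hd$ is standard Gaussian, that is, its density is proportional to $e^{-\|h\|^2}$. Thus the $h_i$ are independent and $\E\,h_i(x)\overline{h_i(y)}=\langle x,y\rangle^{d_i}$. We write
$$
p=n-r+1,\quad N_i=\binom{n+d_i}{n},\quad \nu=\sum_{i=1}^r\frac1{N_i},\quad d_*=\min_i d_i,\quad N_*=\min_iN_i .
$$

The space $\PP^n=\PP(\C^{n+1})$ carries the Fubini--Study metric, and its points are represented by unit vectors. A subvariety $Y$ of dimension $k$ has volume $\deg(Y)\,\pi^k/k!$, and $\Av_Y$ denotes the average with respect to this volume. Unless stated otherwise, $C$ is an absolute constant which may change from line to line.

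\subsection{Condition Number}

Almost surely the zero set $V_h\subset\PP^n$ is smooth, of dimension $n-r$ and degree $\mathcal D=d_1\cdots d_r$. The Frobenius condition number at $x\in V_h$ is
$$
\mu^r_F(h,x)=\|h\|\,\big\|Dh(x)^\dagger\Delta(d_i^{1/2})\big\|_F,
$$
where $\dagger$ is the Moore--Penrose inverse and $\Delta(a_i)$ is the diagonal matrix with entries $a_i$. As in \cite{Car}, we consider its mean square over the zero set and the relative version of it:
$$
\mu^{r,2}_{F,Av}(h)=\Av_{x\in V_h}\mu_F^r(h,x)^2,\qquad X=X(h)=\frac{\mu^{r,2}_{F,Av}(h)}{\|h\|^2}.
$$
The main theorem of \cite{Car} is the identity $\E X=r/p$.

\subsection{Main Result}

Our main result compares $pX$ with the quantity
$$
T=T(h)=\sum_{i=1}^r\frac{N_i-1}{\|h_i\|^2},
$$
which can be read off from the coefficients without solving the system. Since $\|h_i\|^2$ is a Gamma variable of shape $N_i$, we have $\E T=r$ and $\Var T=\sum_i(N_i-2)^{-1}$.

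\begin{teo}[Main Theorem]\label{main}
Let $n\geq2$, $1\leq r\leq n$ and $d_1,\dots,d_r\geq2$. Then
\begin{equation}\label{eq:cond}
\E\big(X\ \big|\ \|h_1\|,\dots,\|h_r\|\big)=\frac{T}{n-r+1},
\end{equation}
and the following hold with an absolute constant $C$.
\begin{enumerate}
\item[(i)] If $r<n$, then $\E(pX-T)^2\leq C\nu/n$ and
$$
\frac{\nu}{(n-r+1)^2}\leq\Var X\leq\Big(1+\frac Cn\Big)\frac{\nu}{(n-r+1)^2}.
$$
\item[(ii)] If $r=n$, then $\Var X=\infty$, but
$$
\big(\E|X-T|\big)^2\leq C\nu\Big(\frac1n+\Big(\frac34\Big)^n\log d_*\Big).
$$
\end{enumerate}
\end{teo}

Taking expectations in \eqref{eq:cond} recovers the theorem of \cite{Car}. The other two statements give a law of large numbers and a central limit theorem.

\begin{cor}\label{clt}
Under the hypotheses of Theorem \ref{main}, put $\eta=1/n$ if $r<n$, and $\eta=1/n+(3/4)^n\log d_*$ if $r=n$.
\begin{enumerate}
\item[(a)] With $N=\sum_iN_i$,
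$$
\E\bigg|\frac{p\,\mu^{r,2}_{F,Av}(h)}{(N-1)r}-1\bigg|\leq\E\Big|\frac{pX}{r}-1\Big|\leq C\sqrt{\frac{1+\eta}{rN_*}}.
$$
Along any sequence of parameters, $X/\E X\to1$ in probability if and only if $n+d_*\to\infty$.
\item[(b)] The $1$-Wasserstein distance between $(pX-r)/\sqrt\nu$ and a real standard normal variable is at most $C\sqrt\eta$.
\end{enumerate}
\end{cor}

For example, for $n$ quadrics in $\PP^n$, the variable $\sqrt{n/2}\,(X-n)$ converges in law to a standard normal, although its variance is infinite for every $n$.

Our second result concerns higher moments. It is shown in \cite{Car} that $\E\Av_{V_h}(\mu_F^r/\|h\|)^{2k}$ is finite for $k<p+1$. By Jensen's inequality $\E X^k$ is finite in the same range, and for linear systems this range is optimal. For large enough degrees the true range is exponential in $p$.

\begin{teo}\label{moments}
Let $r<n$ and $\tau=\binom{2p+1}{p}$.
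\begin{enumerate}
\item[(i)] If all $d_i\geq p+1$, then $\E(X/\E X)^k\leq C_p$ for every positive integer $k\leq\tau/40$. The constant $C_p$ depends only on $p$.
\item[(ii)] If some $d_i\geq p+1$, then $\E X^{\tau-p}=\infty$.
\end{enumerate}
In particular, if all $d_i\geq p+1$, then $\sup\{k:\E X^k<\infty\}$ lies between two positive absolute multiples of $4^p/\sqrt p$.
\end{teo}

Part (i) goes beyond the range $k<p+1$ as soon as $p\geq5$. We do not determine the exact critical exponent.

\begin{rmk}
The hypothesis $d_i\geq2$ cannot be dropped from Theorem \ref{main}(i). For linear systems $X$ is the trace of an inverse Wishart matrix, and the known moments of that trace (see \cite{TV}) give $p^2\Var X=r(n+1)/(p^2-1)$, whereas $\nu=r/(n+1)$. So the fluctuations depend on the degrees, although the expected value does not.
\end{rmk}

\begin{rmk}
The closest fluctuation results we know concern other quantities. Wschebor \cite{W} and Subag \cite{Su} study the concentration of the size of the real zero set when the number of variables grows. Below we write $X$ as a sum of Leray measures. For arithmetic random waves, the variance of the Leray measure was found by Oravecz--Rudnick--Wigman \cite{ORW}, and Peccati--Rossi \cite{PR} showed that its fluctuations come from the norm of the wave. Theorem \ref{main} exhibits the same mechanism. Our treatment of pairs of zeros by Wick's formula follows Bleher--Shiffman--Zelditch \cite{BSZ}.
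\end{rmk}

\section{Proof of Main Theorem}

We split $pX$ into one term for each equation, and then estimate the covariances of these terms by integrating over pairs of zeros. The auxiliary lemmas are proved in Section \ref{comp}.

\subsection{Geometric framework}

For a $q\times l$ matrix $A$ with $q\leq l$, put
$$
J(A)=\frac{(l-q)!}{l!}\det(AA^*),
$$
with $J(A)=1$ if $q=0$. Then $\E J(G)=1$ for a standard Gaussian matrix $G$. Let $A_{(i)}$ be $A$ without its $i$-th row, and let $\xi_i(A)$ be the squared distance from that row to the span of the others. For an $r\times n$ matrix of rank $r$ we have $p/\xi_i(A)=J(A_{(i)})/J(A)$.

For $x\in V_h$, let $M=M(h,x)$ be the $r\times n$ matrix of $\Delta(d_i^{-1/2})Dh(x)|_{x^\perp}$ in an orthonormal basis. Since $Dh(x)x=0$, Cramer's rule gives
$$
\frac{\mu_F^r(h,x)^2}{\|h\|^2}=\operatorname{trace}(MM^*)^{-1}=\sum_{i=1}^r\frac1{\xi_i(M)}.
$$
Therefore
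\begin{equation}\label{eq:Z}
pX=\sum_{i=1}^rZ_i,\qquad Z_i=\Av_{V_h}\frac{p}{\xi_i(M)}=\Av_{V_h}\frac{J(M_{(i)})}{J(M)}.
\end{equation}

Let $Y_i$ be the common zero set of the $h_j$ with $j\neq i$ (so $Y_1=\PP^n$ if $r=1$). By Bertini's theorem it is almost surely smooth and connected, of dimension $p$. We have $\xi_i(M)=\|Dh_i(x)|_{T_xY_i}\|^2/d_i$ and $\vol V_h=(pd_i/\pi)\vol Y_i$. Hence $Z_i=Z(h_i,Y_i)$, where
\begin{equation}\label{eq:leray}
Z(f,Y)=\frac{\pi}{\vol Y}\int_{Y\cap V_f}\frac{dx}{\|Df(x)|_{T_xY}\|^2}
\end{equation}
is the normalized Leray measure of the zero set of $f$ in $Y$.

\subsection{Double-fibration technique}

We use the double fibration in its Gaussian form, the Kac--Rice formula (see \cite[Section 13.2]{BCSS}, \cite[Chapter 6]{AW}, \cite{BSZ}).

\begin{teo*}
Let $\Phi$ be a centered complex Gaussian element of a finite-dimensional space of holomorphic sections of a Hermitian bundle of rank $q$, over a Hermitian manifold $\Omega$ of dimension at least $q$. Suppose that the covariance $\Sigma(z)$ of $\Phi(z)$ is invertible for every $z$. Then, for measurable $w\geq0$,
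\begin{equation}\label{eq:KR}
\E\int_{\Phi^{-1}(0)}w(\Phi,z)=\int_\Omega\frac{\E\big(w\cdot\det(D\Phi\, D\Phi^*)\ \big|\ \Phi(z)=0\big)}{\pi^q\det\Sigma(z)}\,dz,
\end{equation}
with the convention $\infty\cdot0=0$.
\end{teo*}

Taking $\Phi=h$ gives the reduction to matrices used in \cite{BP11,Car}. If $F\geq0$ is invariant under right multiplication by unitary matrices and $G$ is an $r\times n$ standard Gaussian matrix, then
\begin{equation}\label{eq:one}
\E\Av_{V_h}F(M)=\E\big(F(G)J(G)\big).
\end{equation}

The next statement is a version of the classical moment formula for occupation densities (see \cite{GH}). Put
$$
K_d(y_1,\dots,y_k)=\det\big(\langle y_a,y_b\rangle^d\big)_{a,b\leq k}.
$$

\begin{prop}\label{leray}
Let $Y\subset\PP^n$ be a smooth connected variety of dimension $p\geq1$, and let $f\in\mathcal H^n_d$ be standard Gaussian. Then $\E Z(f,Y)=1$. If $p\geq2$ and $k<\binom{p+d}{p}$ is a positive integer, then
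$$
\E Z(f,Y)^k\leq\Av_{Y^k}K_d^{-1}.
$$
\end{prop}

\begin{proof}
Apply \eqref{eq:KR} to $\Phi=(f(y_1),\dots,f(y_k))$ on $\{K_d\neq0\}\subset Y^k$, with $w=\prod_a\|Df(y_a)|_{T_{y_a}Y}\|^{-2}$. Here $\det\Sigma=K_d$, and $w\cdot\det(D\Phi D\Phi^*)$ is the indicator of $w<\infty$. For $k=1$ we have $K_d=1$ and the indicator equals $1$ almost surely, which proves the first claim.

For the second claim it remains to check that $\{K_d=0\}$ is a null subset of $(Y\cap V_f)^k$. Almost surely $Y\cap V_f$ is a transverse and irreducible intersection. The restrictions to $Y$ of the forms of degree $d$ make up a space of dimension at least $\binom{p+d}p$, as one sees by projecting $Y$ onto $\PP^p$. If one of them vanishes on $Y\cap V_f$, its quotient by $f$ is holomorphic on $Y$, hence constant. So the restrictions to $Y\cap V_f$ span a space of dimension at least $k$, and some $k$ points of $Y\cap V_f$ impose independent conditions. Thus $\{K_d=0\}$ is a proper algebraic subset of the irreducible variety $(Y\cap V_f)^k$.
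\end{proof}

It follows that
\begin{equation}\label{eq:mean}
\E(Z_i\mid h_j,\ j\neq i)=1.
\end{equation}

\begin{rmk}
In \cite{Car} it is asked why the determined and underdetermined averages are so simply related. Identity \eqref{eq:mean} gives a reason: on average each equation contributes exactly $1/p$ to $X$, for almost every choice of the other equations.
\end{rmk}

\subsection{Pairs of zeros}

For the rest of this section $n\geq2$ and all $d_i\geq2$. Given $R\subset\{1,\dots,r\}$, let $h^R$ be obtained from $h$ by replacing the $h_l$ with $l\in R$ by independent copies.

For $0<t<1$, take $x=e_0$ and $y=\sqrt t\,e_0+\sqrt{1-t}\,e_1$. We use the basis $e_1,\dots,e_n$ of $x^\perp$ and the basis $-\sqrt{1-t}\,e_0+\sqrt t\,e_1,e_2,\dots,e_n$ of $y^\perp$. Put $U=M(h,x)$ and $V=M(h^R,y)$, and let $\E^R_t$ be the expectation conditional on $h(x)=h^R(y)=0$. Differentiating $\langle x,y\rangle^{d_l}$ and applying Gaussian regression shows that, conditionally, the pairs $(U_{la},V_{la})$ are independent centered complex Gaussian vectors with the following properties.
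\begin{itemize}
\item If $l\in R$, the two entries are independent, with variance $1$.
\item If $l\notin R$ and $a\geq2$, they have variance $1$ and covariance $t^{(d_l-1)/2}$.
\item If $l\notin R$ and $a=1$, they have variance $1-b_l>0$, where
$$
b_l=\frac{d_l\,t^{d_l-1}(1-t)}{1-t^{d_l}}=\Big(\frac1{d_l}\sum_{j=0}^{d_l-1}t^{-j}\Big)^{-1}.
$$
We only need that their covariance has modulus at most $1$.
\end{itemize}
At least a third of the indices $j$ in the last sum satisfy $j\geq d_l/2$. Hence
\begin{equation}\label{eq:b}
t^{d_l}\leq b_l\leq3t^{d_l/2}.
\end{equation}

For independent uniform points of $\PP^n$, the variable $t=|\langle x,y\rangle|^2$ has law $d\beta=n(1-t)^{n-1}dt$. Apply \eqref{eq:KR} to $(h(x),h^R(y))$ on $\{x\neq y\}$. If $F\geq0$ is right unitarily invariant in each matrix, we get
\begin{multline}\label{eq:two}
\E\Av_{x\in V_h,\ y\in V_{h^R}}\mathbf 1_{x\neq y}\,F\big(|\langle x,y\rangle|^2,M(h,x),M(h^R,y)\big)\\
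=\int_0^1\Pi^R\,\E^R_t\big(F(t,U,V)J(U)J(V)\big)\,d\beta,
\end{multline}
where $\Pi^R=\prod_{l\notin R}(1-t^{d_l})^{-1}$. We omit $R$ from the notation when it is empty. The factor $\mathbf 1_{x\neq y}$ has no effect unless $r=n$ and $R=\emptyset$.

Define
$$
g_{ij}^R(t)=\Pi^R\,\E^R_t\big(J(U_{(i)})J(V_{(j)})\big)\geq0.
$$
If $R$ contains $i$ or $j$, then \eqref{eq:Z}, \eqref{eq:two} and \eqref{eq:mean} give
\begin{equation}\label{eq:res}
\int_0^1g^R_{ij}\,d\beta=\E\big(Z_i(h)Z_j(h^R)\big)=1.
\end{equation}
Indeed, one integrates first over $h_i$, or over the new copy of $h_j$, which appears in only one of the two factors. We subtract these known terms by setting
$$
\gamma_{ii}=g_{ii}-g_{ii}^{\{i\}},\qquad
\gamma_{ij}=g_{ij}-g_{ij}^{\{i\}}-g_{ij}^{\{j\}}+g_{ij}^{\{i,j\}}\ \ (i\neq j),\qquad \gamma=\sum_{i,j}\gamma_{ij}.
$$

\begin{prop}\label{pair}
Let $\psi(u)=\big(1+\frac1n\big)\big(1+\frac{18}n+nu\big)\sum_{s=0}^{n-1}u^{s/2}$. Then
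$$
\gamma(t)\leq\sum_{i=1}^r\frac{t^{d_i}\,\psi(t^{d_i})}{(1-t^{d_i})^{r}}\qquad(0<t<1).
$$
\end{prop}

\begin{proof}
We first compute the $\gamma_{ij}$. Row $i$ does not occur in $U_{(i)}$ or $V_{(i)}$, so
\begin{equation}\label{eq:ii}
\gamma_{ii}=\Pi\,t^{d_i}\,\E_t\big(J(U_{(i)})J(V_{(i)})\big).
\end{equation}
For $i\neq j$, let $A,B$ be $U,V$ without rows $i$ and $j$, and let $A',B'$ be $A,B$ without the first column. If $\omega$ is the exterior product of the rows of $A$, then
$$
\sum_{a=1}^n\|e_a\wedge\omega\|^2=(n-r+2)\det(AA^*),\qquad\|e_1\wedge\omega\|^2=\det(A'A'^*).
$$
So the mean of $J(U_{(i)})$ over row $j$ of $U$ is $J(A)-\frac{b_j}nJ(A')$ if $j\notin R$, and $J(A)$ if $j\in R$. The analogous statement holds for $J(V_{(j)})$ and row $i$ of $V$. These two rows are independent of each other and of $(A,B)$. The four terms of $\gamma_{ij}$ therefore combine to
\begin{align}
\gamma_{ij}&=\Pi\,\E_t\Big[\Big(t^{d_j}J(A)-\frac{b_j}nJ(A')\Big)\Big(t^{d_i}J(B)-\frac{b_i}nJ(B')\Big)\Big]\notag\\
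&\leq\Pi\Big[t^{d_i+d_j}\,\E_t\big(J(A)J(B)\big)+\frac{b_ib_j}{n^2}\,\E_t\big(J(A')J(B')\big)\Big].\label{eq:ij}
\end{align}

We bound these expectations with Lemma \ref{wick}. Put
$$
u_l=t^{d_l},\qquad m_s=\frac1r\sum_{l=1}^ru_l^{s/2},\qquad Q=\Big(1+\frac1n\Big)\sum_{s=0}^{n-1}m_s,
$$
and note that $t^{d_l-1}\leq u_l^{1/2}$. Let $I$ be a set of $s$ rows and $L$ a set of $s$ columns. The covariances $\rho_{la}$ of the pairs $(U_{la},V_{la})$ satisfy
$$
\frac{|\per\rho_{I,L}|^2}{s!^2}\leq
\begin{cases}
\prod_{l\in I}u_l^{1/2}&\text{if }1\notin L,\\[2pt]
\frac1s\sum_{l'\in I}\prod_{l\in I\setminus\{l'\}}u_l^{1/2}&\text{if }1\in L.
\end{cases}
$$
The second case follows by expanding along the first column and using the Cauchy--Schwarz inequality. By the arithmetic--geometric mean inequality, the averages of the two bounds over all $I\subset\{1,\dots,r\}$ of size $s$ are at most $m_s$ and $m_{s-1}$. For matrices with $n$ columns, the terms with $|I|=s$ in Lemma \ref{wick} thus add up to at most
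$$
\binom ns^{-2}\binom rs\Big[\binom{n-1}sm_s+\binom{n-1}{s-1}m_{s-1}\Big]\leq\frac{n-s}n\,m_s+\frac sn\,m_{s-1}.
$$
Summing over $0\leq s\leq n-1$, we see that $\E_t(J(U_{(i)})J(V_{(i)}))$ and $\E_t(J(A)J(B))$ are at most $Q$.

For $A',B'$, each row lies in at most $\binom{n-2}{s-1}$ of the sets $I$. So the terms with $|I|=s\geq1$ add up to at most
$$
\binom{n-1}s^{-1}\binom{n-2}{s-1}\frac rs\,m_s=\frac r{n-1}\,m_s\leq2m_s,
$$
and $\E_t(J(A')J(B'))\leq2Q$.

By \eqref{eq:b} we have $(\sum b_i)^2\leq9n\sum u_i$, and also $(\sum u_i)^2\leq n\sum u_i^2$. Hence \eqref{eq:ii} and \eqref{eq:ij} give
$$
\gamma\leq r\cdot\Pi\cdot Q\cdot\frac1r\sum_iu_i\Big(1+\frac{18}n+nu_i\Big).
$$
Now use $\Pi\leq\frac1r\sum_i(1-u_i)^{-r}$. Each of the last three factors is then an average over $i$ of a nonnegative increasing function of $u_i$. By Chebyshev's sum inequality, the product of these averages is at most the average of the products, which is the claim.
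\end{proof}

\subsection{Proof of Theorem \ref{main}}

By \eqref{eq:leray}, $\|h_i\|^2Z_i$ depends only on the directions $h_l/\|h_l\|$, which are independent of the norms. Since $\E Z_i=1$ and $\E\|h_i\|^{-2}=1/(N_i-1)$, its expectation is $N_i-1$. This proves \eqref{eq:cond}.

\medskip
\noindent\emph{The underdetermined case.} Let $r<n$. By \eqref{eq:two} and \eqref{eq:res}, we have $\E(Z_iZ_j)-1=\int\gamma_{ij}\,d\beta$. Proposition \ref{pair}, and Lemma \ref{beta} with $\Lambda=1$, give
$$
\Var(pX)=\int_0^1\gamma\,d\beta\leq\Big(1+\frac Cn\Big)\nu.
$$
By \eqref{eq:cond}, $\Var(pX)=\Var T+\E(pX-T)^2$. Since $\Var T\geq\nu$, part (i) follows.

\medskip
\noindent\emph{The determined case.} Let $r=n$, so that $p=1$ and $V_h$ has $\mathcal D$ points. By \eqref{eq:one}, the value of $\xi_i(M)$ at a uniformly chosen zero has density $\xi e^{-\xi}$. In particular
$$
\E X^2\geq\mathcal D^{-1}\,\E\Av_{V_h}\xi_1^{-2}=\infty.
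$$
We truncate, putting
$$
\varepsilon=(n^5N_*)^{-3},\qquad t_0=1-\varepsilon^3,\qquad X'=\Av_{V_h}\sum_{i=1}^n\frac{\mathbf 1_{\xi_i>\varepsilon}}{\xi_i}.
$$
The inequalities of Minkowski and Jensen give
\begin{equation}\label{eq:trunc}
\|X-X'\|_{L^{3/2}}\leq n\Big(\int_0^\varepsilon\xi^{-1/2}d\xi\Big)^{2/3}\leq2n\varepsilon^{1/3}.
\end{equation}
Write $X'^2$ as an average over pairs of zeros $(x,y)$, and split its expectation into three parts.

The pairs with $x=y$ contribute at most
$$
\frac{n^2}{\mathcal D}\int_\varepsilon^\infty\frac{e^{-\xi}}\xi\,d\xi\leq Cn^42^{-n}\,\nu\log\frac1\varepsilon .
$$
Here we used $\nu\geq1/N_*$ and $N_*/\mathcal D\leq\prod_{j=1}^n\big(\frac1j+\frac1{d_*}\big)\leq\binom{n+2}22^{-n}$.

Next take the pairs with $t_0<t<1$. Put $\sigma=1-t^{\max_ld_l}$. By \eqref{eq:b}, the entries of the first column of $U$ have variance at most $\sigma$. Given the other columns, $\det U$ is a linear form in these entries, so $\E_tJ(U)^2\leq\sigma^2\,\E J(G)^2=\sigma^2(n+1)$. The same holds for $V$. Moreover $\sigma^2\Pi\leq(1-t)^{1-n}$. By \eqref{eq:two} with $F\leq n^2\varepsilon^{-2}$ and the Cauchy--Schwarz inequality, these pairs contribute at most
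$$
n^3(n+1)\varepsilon^{-2}(1-t_0)\leq2n^4\varepsilon.
$$

For the pairs with $t\leq t_0$ we drop the truncation. By \eqref{eq:two} and \eqref{eq:res}, they contribute at most
$$
\sum_{i,j}\int_0^{t_0}g_{ij}\,d\beta\leq n^2+\int_0^{t_0}\gamma\,d\beta+\sum_{i\neq j}\int_{t_0}^1g_{ij}^{\{i,j\}}d\beta .
$$
The proof of Proposition \ref{pair} gives $g_{ij}^{\{i,j\}}\leq\Pi^{\{i,j\}}Q\leq(n+1)(1-t)^{2-n}$, so the last sum is at most $2n^4\varepsilon$. On $[0,t_0]$ we have $(1-t^{d_i})^{-1}\leq\varepsilon^{-3}$. The integral of $\gamma$ is therefore bounded by Proposition \ref{pair} and Lemma \ref{beta} with $\Lambda=\varepsilon^{-3}$.

Since $\log(1/\varepsilon)\leq Cn\log d_*$ and $n^4\varepsilon^{1/3}\leq\nu/n$, the three parts together give
$$
\E X'^2\leq n^2+\nu+C\nu\eta,\qquad\eta=\frac1n+\Big(\frac34\Big)^n\log d_*.
$$
By \eqref{eq:cond}, $\E(XT)=\E T^2\geq n^2+\nu$. Also $\|T\|_{L^3}\leq Cn$, because $N_i\geq6$. H\"older's inequality and \eqref{eq:trunc} now yield
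$$
\E(X'-T)^2=\E X'^2-\E T^2+2\,\E\big((X-X')T\big)\leq C\nu\eta.
$$
Finally $(\E|X-X'|)^2\leq C\nu/n$ by \eqref{eq:trunc}, and part (ii) follows. \qed

\begin{rmk}
For a hypersurface of degree $d$ in $\PP^n$, $n\geq2$, formula \eqref{eq:ii} reads $\gamma=t^d/(1-t^d)$. This gives the exact value
$$
\Var X=\frac1{n^2}\sum_{j\geq1}\binom{n+jd}{n}^{-1}.
$$
\end{rmk}

\begin{proof}[Proof of Corollary \ref{clt}]
(a) The function $\mu^{r,2}_{F,Av}$ is scale invariant, so it equals $(N-1)\,\E(X\mid h/\|h\|)$. The first inequality is then Jensen's. The second follows from Theorem \ref{main}, since $\Var T\leq\frac32\nu$ and $\nu\leq r/N_*$. As $N_*\geq n+d_*$ and $\eta\leq1+\log d_*$, the bound tends to $0$ when $n+d_*\to\infty$.

Conversely, suppose that $n$ and $d_*$ are constant along a subsequence. Choose $i$ with $d_i=d_*$. Conditioning on $\|h_i\|$ and using \eqref{eq:cond}, we get
$$
\E\Big|\frac{pX}r-1\Big|\geq\frac1n\,\E\Big|\frac{N_i-1}{\|h_i\|^2}-1\Big|,
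$$
a positive constant. Nonnegative variables of mean $1$ that tend to $1$ in probability also do so in $L^1$. Hence there is no convergence in probability.

(b) Put $S=\sum_i(N_i-\|h_i\|^2)/N_i$. The moments of the Gamma law give
$$
\E(T-r-S)^2=\sum_i\frac2{N_i(N_i-2)}\leq\frac{3\nu}{N_*}.
$$
With Theorem \ref{main}, this shows that $\E|pX-r-S|\leq C\sqrt{\nu\eta}$. Each $\|h_i\|^2$ is a sum of $N_i$ independent standard exponential variables. So $S/\sqrt\nu$ has variance $1$ and is a sum of independent centered variables whose third absolute moments add up to at most $C\nu^{-3/2}\sum_iN_i^{-2}\leq CN_*^{-1/2}$. By the $L^1$ Berry--Esseen theorem \cite{Go}, the sum of these moments bounds the Wasserstein distance from $S/\sqrt\nu$ to the standard normal law. Since $N_*\geq n$, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{moments}}

Throughout this section $p\geq2$ and $K=K_{p+1}$.

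\subsection{Reduction to projective space}

\begin{prop}\label{proj}
For every smooth connected variety $Y\subset\PP^n$ of dimension $p$,
$$
\Av_{Y^k}K^{-1}\leq C_{p,k}\Av_{(\PP^p)^k}K^{-1},
$$
where $C_{p,k}$ does not depend on $n$ or $Y$.
\end{prop}

\begin{proof}
Let $A$ be a $(p+1)\times(n+1)$ standard Gaussian matrix. Almost surely it induces a finite map $\pi_A:Y\to\PP^p$ of degree $\deg Y=\vol Y/\vol\PP^p$. Let $j_A$ be the Jacobian of this map. For fixed $y\in Y$, the numbers $j_A(y)$ and $\|Ay\|$ are determined by the restriction of $A$ to $\C y\oplus T_yY\cong\C^{p+1}$. They are almost surely positive, and their laws depend only on $p$.

Fix $y=(y_1,\dots,y_k)\in Y^k$ and put $q=k(p+1)$. Regard
$$
\omega=y_1^{\otimes(p+1)}\wedge\dots\wedge y_k^{\otimes(p+1)}
$$
as a tensor of order $q$, with the exterior product normalized so that $\|\omega\|^2=K(y)$. Then
$$
K(\pi_Ay)\prod_a\|Ay_a\|^{2(p+1)}=\|A^{\otimes q}\omega\|^2.
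$$
By Wick's formula, $\E(A^*A)^{\otimes q}$ is a combination of the $q!$ permutations of the tensor factors, with coefficients in $[0,(p+1)^q]$. So $\E\|A^{\otimes q}\omega\|^2\leq q!\,(p+1)^qK(y)$.

By Markov's inequality and a union bound, there is $c=c(p,k)>0$ such that, with probability at least $1/2$, all the $j_A(y_a)$ and $\|Ay_a\|$ are at least $c$, and $\|A^{\otimes q}\omega\|^2\leq K(y)/c$. Consequently
$$
\frac1{K(y)}\leq C_{p,k}\,\E\,\frac{\prod_aj_A(y_a)}{K(\pi_Ay)}.
$$
Integrate over $Y^k$ and change variables in each factor.
\end{proof}

\subsection{Finite moments}

We use the following result.

\begin{teo*}[Demailly--Koll\'ar {\cite[Main Theorem 0.2]{DK}}]
Let $\varphi$ be plurisubharmonic on a complex manifold. Suppose that $e^{-2c_0\varphi}$ is integrable near a compact set, and let $0<c<c_0$. If plurisubharmonic functions $\varphi_j$ tend to $\varphi$ in $L^1_{\rm loc}$, then $e^{-2c\varphi_j}\to e^{-2c\varphi}$ in $L^1$ on a neighborhood of that compact set.
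\end{teo*}

It allows us to degenerate to the monomial case. This is a standard way of bounding log canonical thresholds (see de Fernex--Ein--Musta\c t\u a \cite{DEM}).

\begin{prop}\label{finite}
If $k\leq\tau/40$, then $K^{-1}$ is integrable on $(\PP^p)^k$.
\end{prop}

\begin{proof}
For a subspace $W\subset\mathcal H^p_{p+1}$ with orthonormal basis $(f_l)$, put $B_W=\sum_l|f_l|^2$. Since $K$ is the Gram determinant of the evaluation functionals,
$$
K(y_1,\dots,y_j)=K(y_1,\dots,y_{j-1})\,B_W(y_j),
$$
where $W$ consists of the forms vanishing at $y_1,\dots,y_{j-1}$. We integrate over $y_k,\dots,y_1$ in this order. It is then enough to bound $\int_{\PP^p}B_W^{-1}$ uniformly on each Grassmannian of subspaces of codimension less than $\tau/40$.

Call $W$ \emph{good} if $B_W^{-c}$ is integrable for some $c>1$. In an affine chart, $\frac12\log\sum_l|f_l|^2$ is plurisubharmonic and depends continuously on $W$ in $L^1_{\rm loc}$. By the theorem above, the good subspaces form an open set on which $\int B_W^{-1}$ is locally bounded. By compactness, it suffices to show that every $W$ in the Grassmannian is good.

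The set of subspaces that are not good is closed, and invariant under diagonal changes of variables. If it is nonempty, it contains the limit of one of its points under a generic one-parameter subgroup of the diagonal torus. Such a limit is spanned by monomials. So we may assume that $W$ is spanned by the monomials $y^a$ with $a$ in some set $\mathcal A$.

Cover $\PP^p$ by the closed unit polydiscs of the standard charts. In the chart $y_0=1$, put $|y_l|^2=e^{-w_l}$, so that $w_0=0$. The integral of $B_W^{-c}$ over the polydisc is at most a constant times
\begin{equation}\label{eq:mono}
\int_{[0,\infty)^p}\exp\Big(c\min_{a\in\mathcal A}w\cdot a-\sum_lw_l\Big)\,dw_1\cdots dw_p.
\end{equation}
Fewer than $\tau/40$ exponents are missing from $\mathcal A$. So Lemma \ref{lattice} gives $\min_{\mathcal A}w\cdot a<\sum_lw_l$ for every $w\neq0$ in the domain. By homogeneity and compactness, $\min_{\mathcal A}w\cdot a\leq(1-\delta)\sum_lw_l$ for some $\delta>0$. Thus \eqref{eq:mono} is finite for $c>1$ close to $1$. The other charts are treated in the same way.
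\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}(i)]
By \eqref{eq:Z} and convexity, $\E(X/\E X)^k\leq\max_i\E Z_i^k$. Oppenheim's inequality states that the entrywise product of positive semidefinite matrices satisfies $\det(A\circ B)\geq\det A\prod_aB_{aa}$. It gives $K_{d_i}\geq K$. Now condition on $Y_i$ and apply Propositions \ref{leray}, \ref{proj} and \ref{finite}.
\end{proof}

\subsection{Infinite moments}

The obstruction comes from zero sets that are close to having a point of multiplicity $p+1$.

\begin{proof}[Proof of Theorem \ref{moments}(ii)]
Choose $i$ with $d=d_i\geq p+1$, fix a smooth $Y=Y_i$, and write $f=h_i$. It is enough to show that $\E Z(f,Y)^{\tau-p}=\infty$. In this proof, constants may depend on $Y$ and $d$.

After a unitary change of variables, $e_0\in Y$ and $z=(x_1/x_0,\dots,x_p/x_0)$ is a local coordinate system on $Y$ at $e_0$. Let $F(z)$ be the restriction of $f/x_0^d$ to $Y$. For $\zeta\in\C^p$ put
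$$
f_\zeta=x_0^{d-p-1}\sum_{l=1}^p(x_l-\zeta_lx_0)^{p+1}.
$$
For $f=f_0$, the map $\Psi=(\partial_1^pF,\dots,\partial_p^pF)$ equals $(p+1)!\,z$. So there is $\delta>0$ with the following property. Whenever $\|f-f_0\|<\delta$, on the ball $\|z\|<\delta$ we have
\begin{equation}\label{eq:sep}
\|\Psi(z)-\Psi(z')\|\geq\|z-z'\|,\qquad|\partial_1^{p+1}F|\geq1,
\end{equation}
and the derivatives of $F$ of order at most $p+2$ are uniformly bounded.

Let $\zeta$ range over a closed ball about $0$ on which $\|\zeta\|<\delta/2$ and $\|f_\zeta-f_0\|<\delta/2$. For small $\varepsilon>0$, consider the event
$$
E_\zeta=\big\{\|f-f_0\|<\delta,\quad|\partial^aF(\zeta)|\leq\varepsilon^{p+1-|a|}\ \text{ for all }|a|\leq p\big\}.
$$
The linear map $f\mapsto(\partial^aF(\zeta))_{|a|\leq p}$ is onto, depends continuously on $\zeta$, and vanishes at $f_\zeta$. Moreover
$$
\sum_{|a|\leq p}(p+1-|a|)=\sum_{j=0}^p\binom{p+j}p=\tau.
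$$
Hence $\Prob(E_\zeta)\geq c\,\varepsilon^{2\tau}$, uniformly in $\zeta$. By \eqref{eq:sep}, $E_\zeta$ and $E_{\zeta'}$ are disjoint when $\|\zeta-\zeta'\|>2\sqrt p\,\varepsilon$. So the union of these events over a suitable grid has probability at least $c\,\varepsilon^{2(\tau-p)}$.

Suppose that $E_\zeta$ holds. For a large constant $\lambda$ and all small $\varepsilon$, the term of degree $p+1$ dominates the rest of the Taylor series of $s\mapsto F(\zeta+se_1)$ on $|s|=\lambda\varepsilon$. By Rouch\'e's theorem, $F$ has a zero within distance $\lambda\varepsilon$ of $\zeta$. By Lelong's inequality, a complex hypersurface through the center of a ball has at least the volume of a hyperplane through the center. So the zero set of $F$ in $\|z-\zeta\|<2\lambda\varepsilon$ has volume at least $c\,\varepsilon^{2p-2}$. On this ball, Taylor's formula gives $\|DF\|\leq C\varepsilon^p$. Thus $Z(f,Y)\geq c\,\varepsilon^{-2}$ by \eqref{eq:leray}.

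We have shown that $\Prob(Z(f,Y)\geq u)\geq c\,u^{-(\tau-p)}$ for all large $u$, which proves the claim.
\end{proof}

\begin{rmk}
For curves, $p=2$ and $\tau-p=8$. This agrees with Scala's upper bound for the log canonical threshold of the big diagonal of $k$ points on a surface \cite[Proposition 2.10]{Sc}, which equals $1$ at $k=8$.
\end{rmk}

\section{Some useful computations}\label{comp}

We prove the three lemmas used above.

\begin{lemma}\label{wick}
Let $A,B$ be $q\times l$ matrices with $q\leq l$. Suppose that the pairs $(A_{ia},B_{ia})$ are independent centered complex Gaussian vectors, with variances at most $1$ and $\E A_{ia}\overline{B_{ia}}=\rho_{ia}$. Then
$$
\E\big(J(A)J(B)\big)\leq\sum_{s=0}^q\binom ls^{-2}\sum_{|I|=|L|=s}\frac{|\per\rho_{I,L}|^2}{s!^2}.
$$
Here $I$ and $L$ run over sets of rows and of columns, and the empty permanent is $1$.
\end{lemma}

\begin{proof}
The function $\det(AA^*)$ is convex in each entry. Adding independent centered Gaussian noise to one entry at a time can therefore only increase the left-hand side, and it does not change $\rho$. So we may assume that all variances are $1$.

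Let $a_i,b_i$ be the rows. The product $\det(AA^*)\det(BB^*)$ is linear in each of $a_i,\bar a_i,b_i,\bar b_i$. Wick's formula offers two pairings for each $i$: either $a_i$ with $\bar a_i$ and $b_i$ with $\bar b_i$, or $a_i$ with $\bar b_i$ and $b_i$ with $\bar a_i$. Let $I$ be the set of rows where the second is chosen, and let $s=|I|$.

Pairing a row with itself in a Gram determinant of $j$ rows deletes that row and produces the factor $l-j+1$. So the rows outside $I$ produce the factor $((l-s)!/(l-q)!)^2$. By the Cauchy--Binet formula, the rows in $I$ produce
$$
\sum_{|L|=|L'|=s}\big|\E\big(\det A_{I,L}\,\overline{\det B_{I,L'}}\big)\big|^2=\sum_{|L|=s}|\per\rho_{I,L}|^2.
$$
Multiply by $((l-q)!/l!)^2$ and sum over $I$.
\end{proof}

The next lemma makes our estimates uniform in the degrees. Its proof shows that degree two is the worst case.

\begin{lemma}\label{beta}
Let $n,d\geq2$ and $\Lambda\geq1$. With $\psi$ as in Proposition \ref{pair}, put
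$$
\phi(u)=(1-u)^{1-n}\min\{(1-u)^{-1},\Lambda\}\,\psi(u).
$$
Then
$$
\binom{n+d}n\int_0^1t^d\phi(t^d)\,d\beta\leq1+\frac Cn+Cn^5\Big(\frac23\Big)^n\log\Lambda.
$$
\end{lemma}

\begin{proof}
The measure $\binom{n+d}nt^d\,d\beta$ is the Beta$(d+1,n)$ law, whose moments are $\E t^z=\prod_{j=1}^n\frac{d+j}{d+j+z}$. Under it, $-\log t^d$ is distributed as $\sum_{j=1}^n\frac d{d+j}E_j$, with $E_j$ independent standard exponential variables. This sum increases with $d$, and $\phi$ is increasing. So the left-hand side is at most its value for $d=2$, which is
$$
\frac{n(n+1)(n+2)}2\int_0^1\frac{t^2}{(1+t)^{n-1}}\,\min\Big\{\frac1{1-t^2},\Lambda\Big\}\,\psi(t^2)\,dt.
$$
Since $\psi\leq Cn^2$, the range $t\geq1/2$ contributes at most $Cn^5(2/3)^n(1+\log\Lambda)$. For $t\leq1/2$ we have
$$
\frac{\psi(t^2)}{1-t^2}\leq1+C\Big(\frac1n+t+nt^2\Big).
$$
If $n\geq7$ and $j=2,3,4$, then
$$
\int_0^\infty\frac{t^j\,dt}{(1+t)^{n-1}}=\frac{j!}{(n-2)(n-3)\cdots(n-2-j)},
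$$
so the range $t\leq1/2$ contributes at most $1+C/n$. If $n\leq6$, it contributes at most an absolute constant, which is enough.
\end{proof}

The last lemma is an instance of the fourth moment method (see Berger \cite{Be}).

\begin{lemma}\label{lattice}
Let $w\in\R^{p+1}$ be a vector whose coordinates are not all equal. Among the $\tau=\binom{2p+1}p$ vectors $a\in\mathbb Z_{\geq0}^{p+1}$ with $|a|=p+1$, at least $\tau/40$ satisfy $w\cdot a<\sum_lw_l$.
\end{lemma}

\begin{proof}
Adding a constant to all the $w_l$ does not change the condition, so assume that $\sum_lw_l=0$. Let $a$ be uniformly distributed, and put $\Xi=w\cdot a$ and $P_j=\sum_lw_l^j$. Then $\tau\,\E e^{s\Xi}$ is the coefficient of $z^{p+1}$ in
$$
\prod_l\frac1{1-ze^{sw_l}}=(1-z)^{-p-1}\exp\Big(\sum_{j\geq2}\frac{s^jP_j}{j!}\sum_{k\geq1}k^{j-1}z^k\Big).
$$
With $\chi=z/(1-z)^2$ we have $\sum_kkz^k=\chi$ and $\sum_kk^3z^k=\chi+6\chi^2$. The coefficient of $z^{p+1}$ in $(1-z)^{-p-1}\chi^j$ is $\binom{2p+1+j}{p+1-j}$, which we write as $\tau\alpha_j$. Then
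$$
\alpha_1=\frac{2p+2}{p+2}\geq1,\qquad\alpha_2=\frac{p(2p+3)}{(p+3)(p+4)}\,\alpha_1\leq\alpha_1^2.
$$
It follows that $\E\Xi=0$, $\E\Xi^2=\alpha_1P_2>0$ and
$$
\E\Xi^4=(\alpha_1+6\alpha_2)P_4+3\alpha_2P_2^2\leq10\,(\E\Xi^2)^2.
$$
By H\"older's inequality, $(\E|\Xi|)^2\geq\E\Xi^2/10$. On the other hand,
$$
(\E|\Xi|)^2=4\big(\E(|\Xi|\mathbf 1_{\Xi<0})\big)^2\leq4\,\E\Xi^2\,\Prob(\Xi<0).
$$
Therefore $\Prob(\Xi<0)\geq1/40$.
\end{proof}

\end{document}
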